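\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\fL}{\mathsf L}
\newcommand{\fR}{\mathsf R}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sep}{sep}

\title{A Nearly Tight Noncommutative Sum-of-Squares Lower Bound\\ for Planted Clique at Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
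\maketitle

\begin{abstract}
We prove that, with high probability over $G\sim G(n,1/2)$, the noncommutative (tracial) Sum-of-Squares relaxation of the clique problem has value at least $\sqrt n/(\log n)^{O(1)}$ at \emph{every} degree. Degree two already certifies $O(\sqrt n)$. Our solution consists of actual projections in a tracial von Neumann algebra, one for each vertex, that are orthogonal on all non-edges. It follows that the commuting-operator quantum chromatic number of $G(n,1/2)$ is $\sqrt n$ up to polylogarithmic factors, whereas the chromatic number is about $n/(2\log_2 n)$. The construction is a planar form of pseudo-calibration. It converges without truncating the size of its diagrams, and its moment matrix factors exactly.
\end{abstract}

\tableofcontents

\section{Introduction}

The largest clique of a random graph $G\sim G(n,1/2)$ has about $2\log n$ vertices, but the upper bounds that we know how to certify in polynomial time have order $\sqrt n$. Closing this gap is the refutation form of the \emph{planted clique} problem.

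Much of the evidence that the gap cannot be closed comes from semidefinite hierarchies. Feige and Krauthgamer \cite{FK} treated the Lov\'asz--Schrijver hierarchy. For Sum-of-Squares (SoS), the bounds of \cite{MPW,DM,HKPRS} led up to the theorem of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHKKMP} that the degree $d$ relaxation has value at least $n^{1/2-O(\sqrt{d/\log n})}$. Pang \cite{Pang} added an exact size constraint, and recent work sharpens the bounds at degrees two and four \cite{PX,XFQT}.

These proofs build a \emph{pseudo-expectation}, a functional that imitates a distribution over large cliques. The imitation has to fail at degree $O(\log n)$. The variables commute, so a monomial vanishes as soon as any two of its vertices are non-adjacent, and all monomials on many vertices vanish. We show that commutativity is essentially the only obstacle. Without it the imitation can be continued to all degrees, and it describes a genuine quantum system.

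Call projections $x_1,\dots,x_n$ in a von Neumann algebra with a faithful normal tracial state $\tau$ a \emph{tracial clique} of $G$ if $x_ux_v=0$ for all distinct non-adjacent $u,v$. Its \emph{size} is $\sum_u\tau(x_u)$. If the projections commute, this is a distribution over cliques and its expected size. For matrices it is a projective packing of the complement of $G$ \cite{Rob}, and the general notion underlies the tracial rank of \cite{PSSTW}.

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds with high probability over $G\sim G(n,1/2)$. For every $0<\omega\le\sqrt n/(\log n)^{C_0}$, the graph $G$ has a tracial clique with $\tau(x_u)=\omega/n$ for all $u$.
\end{theorem}

With high probability every tracial clique has size $O(\sqrt n)$, so this is tight up to the polylogarithmic factor.

The theorem also locates a standard quantum graph parameter. The \emph{commuting-operator chromatic number} $\chi_{qc}(G)$ is the least number of colors with which two provers, sharing entanglement in the commuting-operator model, win the coloring game on $G$ with certainty. By \cite{PSSTW}, it is the least $q$ for which some tracial von Neumann algebra contains projections $E_{u,c}$, $c\in[q]$, with $\sum_cE_{u,c}=1$ for every vertex $u$ and $E_{u,c}E_{v,c}=0$ for every edge $uv$.

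\begin{theorem}\label{thm:color}
With high probability over $G\sim G(n,1/2)$,
\[
\Omega(\sqrt n)\le\chi_{qc}(G)\le\sqrt n\,(\log n)^{O(1)}.
\]
\end{theorem}

The lower bound is the known spectral one. The best upper bound that we know of in the literature is the classical $\chi(G)\sim n/(2\log n)$. Cameron, Montanaro, Newman, Severini and Winter \cite{CMNSW} conjectured that the finite-dimensional quantum chromatic number $\chi_q$ of a random graph equals $\chi$. Theorem~\ref{thm:color} shows that the commuting-operator analog fails by a factor $n^{1/2-o(1)}$. If their conjecture is true, then almost every graph separates the two models of entanglement by that factor.

\begin{remark}[Scope]
We do not show that our projections can be approximated by matrices, so we obtain no new bound on $\chi_q$. As in \cite{BHKKMP}, the size constraint holds in expectation: $\sum_ux_u$ is not claimed to be a scalar. Theorem~\ref{thm:main} does not imply the commutative bound of \cite{BHKKMP}, since it gives up commutativity in exchange for unbounded degree.
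\end{remark}

\section{Planted Clique and Noncommutative Probability}

\subsection{Pseudo-expectations of Unbounded Degree}

Let $X_1,\dots,X_n$ be noncommuting self-adjoint variables. A \emph{tracial pseudo-expectation} for $G$ is a linear functional $\pE$ on polynomials such that, for all polynomials $f$ and $g$:
\begin{enumerate}
\item (Normalization) $\pE[1]=1$.
\item (Cyclicity) $\pE[fg]=\pE[gf]$.
\item (Booleanity) $\pE[fX_u^2g]=\pE[fX_ug]$.
\item (Clique constraint) $\pE[fX_uX_vg]=0$ for distinct non-adjacent $u,v$.
\item (Positivity) $\pE[f^*f]\ge0$.
\end{enumerate}
Maximizing $\sum_u\pE[X_u]$ subject to these conditions up to degree $d$ is a semidefinite program. These programs form the tracial version of the hierarchy of \cite{NPA}; see \cite{GLL}. A tracial clique is feasible for all of them. So Theorem~\ref{thm:main} says that no sum of squares modulo commutators and the constraints, of any degree, certifies a bound below $\sqrt n/(\log n)^{C_0}$.

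The matching upper bound is Lov\'asz's. Write $G$ also for the matrix with $G_{uv}=1$ on edges and $G_{uv}=-1$ elsewhere, \emph{including the diagonal}. For a tracial clique of size $k$, the matrix $Y_{uv}=\tau(x_ux_v)$ is positive semidefinite (PSD) with trace $k$. Hence
\begin{equation}\label{eq:upper}
k^2\le\sum_{u,v}Y_{uv}=\langle G+2\,\mathrm{Id},Y\rangle\le(\|G\|+2)k,
\end{equation}
and $\|G\|=O(\sqrt n)$ with high probability.

\begin{remark}[Planted Clique vs XOR]
For linear systems, Slofstra and Zhang \cite{SZ} obtain operator solutions from girth and degree conditions by small cancellation theory. There the constraints are strong and local, and a group supplies positivity. In the language of \cite{BHKKMP}, our constraints are weak and global. We have no group, and positivity has to be proved analytically.
\end{remark}

\subsection{Planar Pseudo-calibration}

Let $p=\omega/n$. Pseudo-calibration \cite{BHKKMP} defines each moment as a sum over graphs, with a factor $p$ for each vertex and a factor $G_{uv}$ for each edge. There are $2^{\Theta(t^2)}$ graphs on $t$ vertices, and the sum is cut off at $t=O(\log n)$.

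We write the letters of a monomial around a circle and keep only graphs drawn inside it. Planar expansions of traces are familiar from matrix models \cite{GM}. There are only $2^{O(t)}$ planar diagrams on $t$ vertices. Each vertex should contribute about $p\sqrt n$, so we may hope for convergence when $\omega\ll\sqrt n$.

\section{Proving Positivity: A Technical Overview}

We let the vertices of a diagram take arbitrary labels in $[n]$, so that gluing diagrams multiplies their matrices exactly. The price is that repeated labels can destroy cancellation. If the neighbors of a vertex are labeled $a,b,a,b$, then summing over its label gives $\sum_yG_{ya}^2G_{yb}^2=n$ instead of about $\sqrt n$.

We repair this with one kind of counterterm. For each short run of consecutive edges at a vertex, called a \emph{fan}, we subtract its mean, in a way that does nothing on non-edges. The main combinatorial result, Lemma~\ref{lem:piece}, says that in a planar diagram this is enough: all remaining coincidences between labels pay for themselves.

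We then cut each diagram at its leftmost and rightmost minimum vertex separators, moving a cut outward whenever it splits a counterterm. This is modeled on the iterative factorization of \cite{BHKKMP}. It gives an exact identity $\cM=\cL\cQ\cL^\dagger$ for the infinite moment matrix.

On long words $\cQ$ need not be close to diagonal, because errors can occur anywhere along the word. However, it is a sum of tensor products of local blocks, and every nontrivial block is small. A power series argument then proves that $\cQ\succeq0$.

\section{Preliminaries}

Logarithms are to base $2$. The letter $C$ denotes absolute constants, and ``with high probability'' means with probability $1-o(1)$. We write $N(X)$ for the set of neighbors of $X$ outside $X$.

An \emph{$I$--$J$ separator} is a set of vertices that meets every path from $I$ to $J$, including one-vertex paths. By Menger's theorem, its minimum size equals the maximum number of disjoint $I$--$J$ paths. There is a unique \emph{leftmost} minimum separator, which separates $I$ from every minimum separator, and likewise a \emph{rightmost} one \cite[Lemma 6.3]{BHKKMP}.

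\begin{fact}[\cite{Tutte,LT}]\label{fact:planar}
There are at most $C^e$ rooted planar maps with $e$ edges. From any planar graph on $t$ vertices one can delete at most $Ct/\sqrt D$ vertices so that every component has at most $D$ vertices.
\end{fact}

Let $\alpha$ be a graph on $v$ vertices with distinguished vertex sets $I,J$. Its \emph{graph matrix} has entries $M_\alpha(a,b)=\sum_\lambda\prod_{e\in E(\alpha)}G_{\lambda(e)}$, summed over injective $\lambda:V(\alpha)\to[n]$ with $\lambda|_I=a$ and $\lambda|_J=b$. Let $s$ be the minimum size of an $I$--$J$ separator, and let $\iota$ be the number of isolated vertices outside $I\cup J$.

\begin{fact}[\cite{AMP}]
For $0<\epsilon<1$, with probability at least $1-\epsilon$ we have $\|M_\alpha\|\le(v\log(n/\epsilon))^{Cv}\,n^{(v-s+\iota)/2}$.
\end{fact}

Put $\rho=\lceil\log n\rceil$. A union bound with $\epsilon=2^{-\rho^{11}}$ shows that, with high probability,
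\begin{equation}\label{eq:event}
\|M_\alpha\|\le(\log n)^{Cv}\,n^{(v-s+\iota)/2}\qquad\text{for every $\alpha$ with $v\le2\rho^5$.}
\end{equation}
From now on $n$ is large and $G$ is a fixed graph satisfying \eqref{eq:event}.

\section{The Pseudo-expectation}

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Parameters.} Counterterms have size at most $\rho=\lceil\log n\rceil$. We write $\Lambda=(\log n)^{O(1)}$ for the factor in Lemma~\ref{lem:norm}. We assume $p=\omega/n\le c\,\Lambda^{-6}n^{-1/2}$ for a small absolute constant $c>0$.
\end{minipage}}\end{center}

\subsection{Definition of $\pE$}

\begin{definition}[Diagram]
A \emph{diagram} with $m$ legs is a simple graph $H$ drawn inside a disc, together with $m$ arcs, its \emph{legs}, that join $m$ cyclically numbered boundary points to vertices. Nothing crosses, and a vertex may have several legs. We require:
\begin{equation}\tag{$*$}
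|N(X)|\ge3\quad\text{for every nonempty set $X$ of vertices without legs.}
\end{equation}
Diagrams are taken up to homeomorphisms that fix the boundary.
\end{definition}

A diagram together with its boundary circle is a connected planar map. By Fact~\ref{fact:planar}, there are at most $C^{t+m}$ diagrams with $t$ vertices and $m$ legs.

\begin{definition}[Fan, Marking]
A \emph{fan} is a nonempty set of edges that are consecutive around a vertex, its \emph{center}, with no leg between them. Their other ends are its \emph{leaves}. The fan of all edges at a vertex without legs is \emph{closed}, and its leaves are ordered cyclically. In all other fans the leaves are ordered linearly. A \emph{marking} is a set of fans of sizes between $2$ and $\rho$ in which fans with the same center are disjoint.
\end{definition}

A diagram with $t$ vertices has at most $3t$ edges, and so at most $C^t$ markings.

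The counterterms are a variant of the interval subtraction behind free Appell polynomials \cite{Ans}. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $z$ be a linear or cyclic word over $[n]$. The whole of $z$ counts as one of its intervals. Define
\[
\Phi_z(\xi)=\sum_{\cF}\ \prod_{f\in\cF}\psi_{z|f}(\xi)\prod_{i\notin\bigcup\cF}\xi_{z_i},
\]
where $\cF$ ranges over families of disjoint intervals with lengths between $2$ and $\rho$. For a word of length $2\le m\le\rho$ we set
\[
\psi_z=b_z(1+\xi_{z_1})(1+\xi_{z_m})\ \text{ if $z$ is linear},\qquad \psi_z=b_z\ \text{ if $z$ is cyclic}.
\]
The number $b_z$ is chosen recursively so that $\E\Phi_z=0$. It depends only on which letters of $z$ are equal, and it is invariant under reversal. Words of length one also have $\E\Phi_z=0$.

Call an interval of $z$ \emph{isolated} if its letters occur nowhere else in $z$.

\begin{lemma}\label{lem:psi}
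We have $|\psi_z|\le C^{|z|}$. If $E$ is an isolated interval of $z$, then $\psi_{z|f}=0$ for every interval $f$ that meets $E$ and is not contained in $E$. In particular, $\psi_z=0$ if some letter occurs exactly once in $z$.
\end{lemma}

\begin{proof}
We have $|\psi_z|\le4\max|\Phi_z-\psi_z|$. For a linear word of length $m$, unfolding this bound gives a sum over plane trees with $m$ leaves and no node with just one child. There are at most $C^m$ such trees, and each contributes at most $4^m$. For a cyclic word, the first step adds a factor of at most $C^m$.

For the second claim, the word $z|f$ has a proper isolated interval, either $f\cap E$ or $f\setminus E$. So it suffices to show that $b_z=0$ whenever $z$ has a proper isolated interval $E$. By induction on length, every proper interval that meets $E$ and is not contained in $E$ has weight zero. Hence $\Phi_z-\psi_z$ is $\Phi_{z|E}$ times a function of the other variables. Its mean is zero, so $b_z=0$.
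\end{proof}

Given $\lambda:V(H)\to[n]$ and a fan $f$ with center $y$, let $\psi_f(\lambda)$ be $\psi_z$ for the word $z$ of leaf labels, evaluated at $\xi_u=G_{\lambda(y)u}$. For a marking $\cF$ and a word $w\in[n]^m$, set
\[
\val_{H,\cF}(w)=\sum_\lambda\ \prod_{e\in E(H)}G_{\lambda(e)}\prod_{f\in\cF}\Big(\psi_f(\lambda)\prod_{e\in f}G_{\lambda(e)}\Big).
\]
The sum is over all $\lambda$, injective or not, that give the label $w_i$ to the vertex at leg $i$. Since $G_{uv}^2=1$, the edge factors at a vertex, times the sum over markings at that vertex, equal $\Phi_z$ for each maximal fan there, multiplied together.

\begin{definition}
For $X_w=X_{w_1}\cdots X_{w_m}$, let
\begin{equation}\label{eq:def}
\pE[X_w]=\sum_Hp^{|V(H)|}\sum_{\cF}\val_{H,\cF}(w),
\end{equation}
where $H$ ranges over diagrams with $m$ legs and $\cF$ over markings of $H$.
\end{definition}

The sum over $H$ converges absolutely by the next lemma, which is proved in Section~\ref{sec:norm}.

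\begin{lemma}\label{lem:conv}
If $H$ has $t$ vertices, then $|\sum_\cF\val_{H,\cF}(w)|\le(\Lambda\sqrt n)^t$.
\end{lemma}

\subsection{$\pE$ Satisfies the Constraints}

\begin{lemma}\label{lem:toggle}
Fix two consecutive legs with labels $u,v$ such that $G_{uv}=-1$. Consider marked diagrams in which these legs end at distinct vertices $y,y'$. Those in which $yy'$ is an edge of a marked fan have value zero. The others cancel in pairs under adding or deleting the edge $yy'$.
\end{lemma}

\begin{proof}
If the edge is absent, it can be drawn alongside the two legs. If it is present, then by $(*)$ the region between it and the boundary is empty, so it is drawn in exactly this way. It is then next to a leg at both ends. So it is the first or last edge of any fan that contains it, and such a marked fan has the factor $1+G_{uv}=0$. The fans that avoid it are the same in both diagrams, and the edge itself contributes $-1$.
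\end{proof}

\begin{lemma}\label{lem:constraints}
The functional $\pE$ satisfies conditions 1--4, and $\pE[X_u]=p$ for all $u$.
\end{lemma}

\begin{proof}
By $(*)$, the only diagram without legs is empty, and the only diagram with one leg is a single vertex. Rotating the disc gives cyclicity. Lemma~\ref{lem:toggle} gives the clique constraint.

Since $G_{uu}=-1$, the same lemma reduces $\pE[fX_u^2g]$ to diagrams in which the two legs end at the same vertex. By $(*)$ nothing lies between these legs, and deleting one of them gives $\pE[fX_ug]$.
\end{proof}

\subsection{Proof of Main Theorem}

Sections~\ref{sec:factor} and~\ref{sec:psd} prove the remaining condition.

\begin{lemma}\label{lem:psd}
The moment matrix $\cM(w,w')=\pE[X_w^*X_{w'}]$ is PSD, meaning that all its finite principal submatrices are.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:constraints} and~\ref{lem:psd}, the form $\langle f,g\rangle=\pE[f^*g]$ is a semi-inner product. Modulo null vectors, left multiplication by $X_u$ is symmetric and idempotent. It therefore extends to a projection $x_u$ on the completion, and $x_ux_v=0$ on non-edges. The vector $1$ is cyclic and tracial, so it defines a faithful normal tracial state $\tau$ on the von Neumann algebra generated by the $x_u$. Finally, $\tau(x_u)=p$.
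\end{proof}

Theorem~\ref{thm:color} is deduced in Appendix~\ref{app:color}.

\section{Exact Factorization of the Moment Matrix}\label{sec:factor}

\subsection{Ribbons and Vertex Separators}

A \emph{ribbon} is a diagram whose legs are divided between the left and right sides of the disc, each side read from top to bottom. Let $I$ and $J$ be the sets of vertices with left and right legs. A separator of the ribbon is an $I$--$J$ separator, and $\sep(H)$ is the minimum size of one. The entry $\cM(w,w')$ is the sum \eqref{eq:def} over ribbons with left labels $w$ and right labels $w'$.

Suppose that the right legs of $H_1$ and the left legs of $H_2$ are equal in number and end at distinct vertices. We form $H_1\circ H_2$ by placing the ribbons side by side, joining corresponding legs, and contracting them. Given a separator $S$, a vertex is \emph{strictly left} if it is joined to $I$ in $H-S$, and \emph{strictly right} if it is joined to $J$ in $H-S$.

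\begin{lemma}\label{lem:cut}
Let $S$ be a minimum separator of a ribbon $H$. There is a unique decomposition $H=H_1\circ H_2$ along $S$ in which $H_1$ consists of $S$, the strictly left vertices, and the edges at strictly left vertices.
\end{lemma}

\begin{proof}
Take $|S|$ disjoint $I$--$J$ paths and extend them by legs. They cut the disc into strips, and each contains one vertex of $S$. This orders $S$ as $s_1,s_2,\dots$ from the top. A component of $H-S$ without legs would lie in one strip and have at most two neighbors, contrary to $(*)$. So every vertex outside $S$ is strictly left or strictly right, and no edge joins the two kinds.

Each strip therefore contains a curve from $s_i$ to $s_{i+1}$ that avoids the drawing and separates the two kinds. If $s_is_{i+1}$ is an edge, the curve follows its left side. In the two outer strips the curve runs to the top or bottom of the disc. Cut along these curves. Both parts inherit $(*)$. The paths force the order of $S$, and the cyclic orders at the vertices are inherited from $H$, which gives uniqueness.
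\end{proof}

A \emph{left ribbon} is one whose right legs end at distinct vertices, forming a set $S$ that contains no edge and is the only minimum separator. \emph{Right ribbons} are their mirror images. Cutting along a leftmost minimum separator produces a left ribbon. By the proof above, all vertices of a left ribbon outside $S$ are strictly left.

\begin{lemma}\label{lem:glue}
Let $H=\sigma\circ K$ be glued along $S$, where $\sigma$ is a left ribbon and $K$ is a ribbon.
\begin{enumerate}
\item[(a)] For $Z\subseteq V(K)$, the minimum $I$--$Z$ separators of $H$ are exactly the minimum $S$--$Z$ separators of $K$. The leftmost ones agree, and so do the rightmost ones.
\item[(b)] If every vertex of $S$ is joined to $J$ in $K$, then $H$ satisfies $(*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $S$--$Z$ separator of $K$ separates $I$ from $Z$. Conversely, let $Y$ be a minimum $I$--$Z$ separator, and put $Y_1=Y\setminus V(K)$. Let $S'$ consist of the vertices of $S\setminus Y$ that are not joined to $I$ in $H-Y$. Then $(Y\setminus Y_1)\cup S'$ separates $S$ from $Z$ in $K$, so $|S'|\ge|Y_1|$. Also $Y_1\cup(S\setminus S')$ is a separator of $\sigma$, of size at most $|S|$. It must equal $S$, so $Y_1=S'=\emptyset$. The last claim follows from the uniqueness of the extreme separators.

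(b) Let $X$ be a nonempty set of vertices without legs. If $X\cap S=\emptyset$, use $(*)$ in $\sigma$ or in $K$. Otherwise put $N_1=N(X)\setminus V(K)$. The set $(S\setminus X)\cup N_1$ is a separator of $\sigma$ other than $S$, so $|N_1|>|X\cap S|\ge1$. A path in $K$ from $X\cap S$ to $J$ supplies a third neighbor.
\end{proof}

\subsection{Factorization of Marked Ribbons}

\begin{definition}[Sweep]
Let $H$ be a marked ribbon. Let $S_0$ be its leftmost minimum separator, and let $\sigma_0$ be the left ribbon cut off by $S_0$. Given $S_i$ and $\sigma_i$, call a marked fan \emph{split} if it has edges both inside and outside $\sigma_i$. If there is no split fan, stop.

Otherwise, each split fan has its center in $S_i$, and its edges in $\sigma_i$ form runs next to the right leg of that center. Detach these edges from their centers and continue them to the boundary as new right legs. This gives a ribbon $\sigma_i^+$ with right legs at $S_i\cup U_i$, where $U_i$ is the set of leaves of the detached edges. Let $S_{i+1}$ be its leftmost minimum separator, and write $\sigma_i^+=\sigma_{i+1}\circ K_i^+$. Reattaching the edges gives $\sigma_i=\sigma_{i+1}\circ K_i$.

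This is the \emph{left sweep}. The \emph{right sweep} is its mirror image.
\end{definition}

The sweep stops because $\sigma_i$ loses an edge at each step. Every separator of $K_i^+$ is one of $\sigma_i^+$, and every separator of $K_i$ is one of $\sigma_i$. Hence
\begin{equation}\label{eq:sep}
\sep(K_i^+)=|S_{i+1}|,\qquad\sep(K_i)=|S_i|.
\end{equation}
So each vertex of $S_{i+1}$ is joined in $K_i$ to $S_i\cup U_i$, and therefore to $S_i$. By induction, each vertex of each $S_i$ is joined to $J$ using no edge of $\sigma_i$.

A \emph{middle ribbon} is a marked ribbon in which the legs on each side end at distinct vertices, the left sweep ends at $I$, and the right sweep ends at $J$. The empty ribbon is one.

\begin{lemma}[Canonical Factorization]\label{lem:factor}
The map $(\sigma,\mu,\sigma')\mapsto\sigma\circ\mu\circ\sigma'$ is a bijection from composable triples of a marked left ribbon, a middle ribbon and a marked right ribbon onto all marked ribbons.
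\end{lemma}

\begin{proof}
The glued graph is simple, and it satisfies $(*)$ by Lemma~\ref{lem:glue}(b) and its mirror image.

Suppose that $H=\sigma\circ K$, where $\sigma$ is a left ribbon and each marked fan lies in $\sigma$ or in $K$. Then the sweeps of $H$ and of $K$ visit the same separators. Indeed, Lemma~\ref{lem:glue}(a) shows inductively that the separators agree and that each $\sigma_i$ is $\sigma$ glued to the corresponding part of $K$. So the same fans are split at each step. Applying this on both sides, the sweeps of $\sigma\circ\mu\circ\sigma'$ recover the triple.

Conversely, cut a marked ribbon along the last separators of its two sweeps. No marked fan is split there. Each vertex on a cut has an edge or a leg on both sides of it, so every marked fan is a fan of one of the three parts. By the previous paragraph, the central part is a middle ribbon.
\end{proof}

\subsection{Factorization of the Matrix $\cM$}

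Write the left and right labels of a ribbon as separate arguments, and define
\[
\cL(w,a)=\sum_{\sigma\text{ marked left}}p^{|V(\sigma)|-|a|}\val_\sigma(w,a),\qquad
\cQ(a,b)=\sum_{\mu\text{ middle}}p^{|V(\mu)|}\val_\mu(a,b).
\]
In both series we first sum over the markings of a given diagram. They then converge absolutely, by Lemma~\ref{lem:conv} and Section~\ref{sec:blocks} respectively. Each diagram has finitely many decompositions, and $\cL(w,a)=0$ unless $|a|\le|w|$. So Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:factor}
\cM=\cL\cQ\cL^\dagger .
\end{equation}

\section{$\cM$ is PSD}\label{sec:psd}

We deduce $\cQ\succeq0$ from the following estimate, which is proved in Section~\ref{sec:middle}.

\begin{lemma}\label{lem:middle}
Let $H$ be a ribbon with $t$ vertices. Let $M_H$ be the sum of the matrices $\val_{H,\cF}$ over all markings $\cF$ that make $H$ a middle ribbon. Then
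\[
\|M_H\|\le(C\Lambda)^t\,n^{h/2},\qquad\text{where }h=t-\tfrac12(|I|+|J|).
\]
\end{lemma}

\subsection{Blocks: Proof of Lemma~\ref{lem:psd}}\label{sec:blocks}

Call the vertices in $I\cap J$ \emph{shared}. They occur in the same order on both sides. A \emph{junction} of a middle ribbon is a pair of shared vertices that are consecutive on both sides. By $(*)$, the strip between them contains nothing except possibly the edge joining them, and this edge lies in no marked fan.

Every separator in a sweep contains all shared vertices, so the sweeps act independently above and below a junction. Thus a middle ribbon is, uniquely, a stack of \emph{blocks}, meaning nonempty middle ribbons without junctions, with an optional edge at each junction. Every block has legs on both sides. One block can be placed directly above another exactly when its last leg on each side ends at one shared vertex and the first leg on each side of the other does too. Give each block a type $ss$, $os$, $so$ or $oo$, recording whether its top and its bottom are shared in this sense ($s$) or not ($o$).

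For a word $a$, put
\[
d(a)=p^{|a|/2}\prod_i(1+G_{a_ia_{i+1}})^{1/2},
\]
and let $D$ be the diagonal matrix with these entries. An unmarked edge between two consecutive vertices of $I$ affects neither sweep. So by Lemma~\ref{lem:toggle}, the contribution to $\cQ(a,b)$ of all blocks of a given type vanishes when $d(a)d(b)=0$. Write this contribution as $d(a)B_{\rm type}(a,b)d(b)$, with $B_{\rm type}(a,b)=0$ in that case. By reflection, $B_{\rm type}$ is symmetric.

In the rest of this subsection, products of matrices other than $D$ are \emph{concatenation products}:
\[
(BB')(a,b)=\sum_{a=a'a'',\ b=b'b''}B(a',b')B'(a'',b'').
\]
The unit $1$ is the projection onto the empty word. This product is a pullback of $B\otimes B'$, so it preserves PSDness. Let $P$ be the projection onto words of length one, so that $P^j$ is the projection onto words of length $j$. The optional edge at a junction labeled $u,v$ contributes $1+G_{uv}$. Therefore $\cQ=DTD$, where
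\begin{equation}\label{eq:T}
T=(1+B_{os})\Big(\sum_{k\ge0}B_{ss}^k\Big)(1+B_{so})+B_{oo}.
\end{equation}

The block consisting of one shared vertex contributes $P$ to $B_{ss}$. Any other block has $h\ge1/2$ and at most $2h$ unshared vertices. Since it has no junction, it has at most $2h+1$ shared vertices. Thus $t\le6h$. By Lemma~\ref{lem:middle}, its contribution to $B_{\rm type}$ has norm at most $(C\Lambda^6p\sqrt n)^h$. There are at most $C^h$ diagrams for each value of $h$. So if $c$ is small, the nontrivial blocks with $i$ left and $j$ right legs contribute total norm at most $20^{-i-j}$. It follows that each of $B_{ss}-P$, $B_{os}$, $B_{so}$, $B_{oo}$ is at least $-\Theta$ in the PSD order, where
\[
\Theta=\sum_{j\ge1}10^{-j}P^j.
\]

The last step is in the spirit of positivity proofs for deformed Fock spaces \cite{JSW}. Write the four matrices as $A_0-\Theta,\dots,A_3-\Theta$ with $A_i\succeq0$. Let $R=(1-P+\Theta)^{-1}=\sum_jr_jP^j$. Then $r_0=1$ and
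\[
r_j=r_{j-1}-\sum_{i=1}^j10^{-i}r_{j-i}.
\]
By induction $r_j\ge r_{j-1}/2>0$. Hence $\Theta R\le R/4$ coefficientwise. So $R$, $(1-\Theta)R$ and $(1-\Theta)^2R-\Theta$ have nonnegative coefficients, and they are PSD. Now \eqref{eq:T} reads
\[
T=(1-\Theta+A_1)\Big(\sum_{k\ge0}(RA_0)^kR\Big)(1-\Theta+A_2)-\Theta+A_3 .
\]
Each entry of this sum has finitely many terms. The terms without any $A_i$ add up to $(1-\Theta)^2R-\Theta$. Every other term is a product of the PSD matrices $A_i$, $R$ and $(1-\Theta)R$. So $T\succeq0$, and \eqref{eq:factor} gives $\cM\succeq0$. \qed

\subsection{Patterns and Spectral Norms}\label{sec:norm}

\begin{definition}[Pattern]
Let $H$ be a diagram, and let $I,J$ be vertex sets that together contain every vertex with a leg. A \emph{pattern} is a partition of $V(H)$ into \emph{classes}, each carrying a subset of the two \emph{flags} $\fL,\fR$. A vertex has the flags of its class. Every vertex of $I$ must have $\fL$, and every vertex of $J$ must have $\fR$. The \emph{cost} of a class $Y$ is
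\[
|Y|-2+(\text{number of flags of }Y),
\]
and the cost of the pattern is the sum over its classes.

An edge is \emph{live} if its ends share a class or a flag. Two edges are \emph{twins} if they join the same pair of classes. A fan is \emph{dead} if its center does not have both flags, none of its edges is live, and none of its edges has a twin outside the fan.
\end{definition}

\begin{lemma}\label{lem:norm}
There is $\Lambda=(\log n)^{O(1)}$ with the following property. Let $H,I,J$ be as above, with $t$ vertices, and partition the edges into \emph{pieces}. Let $\cR$ be a marking none of whose fans lies in a single piece. Let $M$ be the sum of $\val_{H,\cF}$ over all markings $\cF$ that consist of $\cR$ and of fans lying in single pieces. Index its rows and columns by labelings of $I$ and $J$. Then $\|M\|\le\Lambda^tn^{(t-\kappa)/2}$, where $\kappa$ is the least cost of a pattern such that
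\begin{enumerate}
\item[(P1)] no fan of $H$ that lies in a single piece is dead;
\item[(P2)] each leaf of a fan in $\cR$ has both flags or shares its class with another leaf of that fan.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to small components.} At most $6t/\rho$ vertices have degree above $\rho$. Fix the marking at these vertices, at a cost of a factor $C^t$. Split each of them into one node for each marked fan and one node for each remaining edge, and keep every other vertex as a single node. The resulting graph is planar, with at most $7t$ nodes and maximum degree at most $\rho$. The summand defining $M$ has a factor for each edge, and a factor for each node that depends only on the labels of the node and its neighbors.

By Fact~\ref{fact:planar}, we can delete $O(t/\rho^2)$ nodes so that every component has at most $\rho^4$ nodes. Let $V_0$ consist of the vertices of high degree and the vertices underlying the deleted nodes and their neighbors. Then $|V_0|=O(t/\rho)$, so fixing the labels on $V_0$ costs a factor $n^{|V_0|}\le C^t$. The factors of the deleted nodes and of their edges are now constants, with product at most $C^t$.

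What remains is a tensor product over the components. A component $\Gamma$ involves the set $V_\Gamma$ of vertices underlying its nodes and their neighbors. We have $|V_\Gamma|\le2\rho^5$ and $\sum_\Gamma|V_\Gamma|=O(t)$.

\emph{Expansion of a component.} Split the sum according to which vertices of $V_\Gamma$ have equal labels. For each such partition, expand the summand in the Fourier basis of the off-diagonal entries of $G$. In total there are $(\log n)^{O(|V_\Gamma|)}$ terms, with coefficients at most $C^{|V_\Gamma|}$. Up to zero rows and columns, each term is a submatrix of a graph matrix $M_\alpha$. The vertices of $\alpha$ are the parts of the partition, and its distinguished sets are the parts that meet $I\cup V_0$ and $J\cup V_0$.

Choose a minimum separator of $\alpha$ and give its vertices both flags. Give no flag to isolated vertices outside the distinguished sets. Give $\fR$ to the vertices strictly right of the separator, and $\fL$ to all others. The ends of each edge of $\alpha$ then share a flag. The exponent of $n$ in \eqref{eq:event} equals $\frac12\sum(2-\text{number of flags})$, summed over the vertices of $\alpha$.

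Now choose a term with nonzero coefficient in every component. Keep the parts that avoid $V_0$ as classes, and put all remaining vertices into one class with both flags. This is a pattern on $H$. By \eqref{eq:event}, the tensor product of the chosen terms has norm at most $(\log n)^{O(t)}n^{(t-\mathrm{cost})/2}$. It remains to check (P1) and (P2).

\emph{The two properties.} If a leaf of a fan in $\cR$ is outside $V_0$, then the factor of that fan belongs to the component of the leaf. So (P2) follows from Lemma~\ref{lem:psi}.

Suppose that $E$ is a dead fan in a single piece, with center $y$. Then $y\notin V_0$, so $y$ has degree at most $\rho$ and its neighboring nodes lie in its component. The variables $G_{\lambda(e)}$ for $e\in E$ are off-diagonal, and they occur on no other edge involved in this component. A marked fan that is centered at a leaf of $E$ and contains an edge of $E$ sees the label $\lambda(y)$ only once, so it has weight zero.

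At $y$ the interval $E$ is isolated. By Lemma~\ref{lem:psi}, marked fans at $y$ that meet $E$ without lying in $E$ have weight zero. No fan of $\cR$ lies in $E$, and the fans inside $E$ are summed over freely. So the summand is $\Phi_z$, for the word $z$ of $E$, times a function of other variables. Since $\E\Phi_z=0$, each nonzero Fourier term contains a variable of $E$. That makes an edge of $E$ live, a contradiction.
\end{proof}

A class of negative cost is a single vertex without flags. Such a vertex has no legs, and its closed fan is dead. Hence
\begin{equation}\label{eq:nonneg}
\text{in a pattern without dead fans, every class has nonnegative cost.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Apply Lemma~\ref{lem:norm} with one piece, with $\cR=\emptyset$, and with $I=J$ the set of vertices that have legs. By \eqref{eq:nonneg}, $\kappa\ge0$.
\end{proof}

\subsection{Patterns without Dead Fans Are Expensive}

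\begin{lemma}\label{lem:piece}
Let $K$ be a ribbon. Let $K^+$ be a ribbon obtained by detaching some edges from vertices of $J$ and turning them into right legs at a set $U$, possibly empty. Call a pattern on $K$ \emph{valid} if it has no dead fan and every vertex of $U$ has flag $\fR$ or shares its class with another vertex of $U$. Then every valid pattern has cost at least $\frac12(\sep(K^+)+\sep(K))$.
\end{lemma}

\begin{proof}
Fix a valid pattern. Among the valid patterns of no greater cost, pass to one with the most classes.

\emph{Step 1. If $X$ is disjoint from $J\cup U$ and every vertex of $N(X)$ has flag $\fL$, then each vertex of $X$ is alone in its class.}

Modify the pattern by adding $\fL$ to every class that meets $X$, and then making each vertex of $X$ a class of its own with the single flag $\fL$. The new classes cost $0$. An old class gains a flag only if it loses a vertex, and a class that disappears had nonnegative cost by \eqref{eq:nonneg}. So the cost does not increase. Every edge that meets $X$ is now live, and so is every former twin of such an edge. Hence no fan becomes dead, and the new pattern is valid. By maximality it has no more classes than before, which proves the claim.

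The mirror claim holds for sets $X$ disjoint from $I$ whose neighbors have flag $\fR$. The condition on $U$ survives there, because every vertex of an affected class receives $\fR$.

\emph{Step 2. Payers.} Call a vertex an \emph{$\fL$-payer} if it has flag $\fL$ and either also has $\fR$ or is not alone in its class. Define $\fR$-payers symmetrically. A class $Y$ with both flags costs $|Y|$. A class with one flag and $|Y|\ge2$ costs $|Y|-1\ge|Y|/2$. With \eqref{eq:nonneg}, the total cost is therefore at least half the number of $\fL$-payers plus half the number of $\fR$-payers.

We will find $\sep(K^+)$ $\fL$-payers. The mirror argument, carried out in $K$ with $I$ in place of $J\cup U$, finds $\sep(K)$ $\fR$-payers.

Work in $K^+$. Let $\Omega$ be the set of vertices joined to $J\cup U$ by a path none of whose vertices has flag $\fL$. Let
\[
F=(J\cup U\cup N(\Omega))\setminus\Omega .
\]
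Every vertex of $F$ has flag $\fL$, and $I\cap\Omega=\emptyset$. By Step 1, each vertex outside $\Omega\cup F$ is alone in its class.

\emph{Step 3. If $y\in F$ is not an $\fL$-payer, then there is $y'\in F\setminus\{y\}$ that, in $K^+-\Omega$, is joined to $y$ and separated from $I$ by $y$.}

The vertex $y$ is alone in its class and has only the flag $\fL$. So $y\notin J\cup U$, and the set $E$ of edges from $y$ to $\Omega$ is nonempty. None of these edges is live. A twin of $yz\in E$ has the form $yz'$ with $z'$ in the class of $z$. Such a $z'$ lacks $\fL$ and is not alone in its class, so $z'\in\Omega$. Thus $E$ contains all its twins. If $E$ were a fan it would be dead, so it is not a fan.

The set $\Omega$, with its edges, its right legs and the right side of the disc, is connected. Together with a tree inside this connected set, the edges of $E$ divide the plane into regions, one for each corner between cyclically consecutive edges of $E$. The left side of the disc and all left legs lie in one of these regions. Since $E$ is not a fan, the corner of some other region contains an edge $yz$ with $z\notin\Omega$.

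The component of $z$ in $K^+-\Omega-y$ stays in that region, so it avoids $I$. By $(*)$, it has a right leg or a neighbor other than $y$, and such a neighbor lies in $\Omega$. In either case it contains a vertex $y'\in F$.

\emph{Step 4. Counting.} Take $\sep(K^+)$ disjoint paths from $I$ to $J\cup U$, and stop the $j$th at its first vertex $y_j$ in $F$. The stopped paths avoid $\Omega$. Let $Z_j$ be the set of vertices that, in $K^+-\Omega$, are joined to $I$ but only by paths through $y_j$. It contains $y_j$. The sets $Z_j$ are disjoint: from any of their vertices we can walk to the nearest stopped path and follow it back to $I$, meeting no other stopped path.

Choose the vertex of $Z_j\cap F$ that is farthest from $I$ in $K^+-\Omega$. By Step 3, it is an $\fL$-payer.
\end{proof}

\subsection{Norms of Middle Ribbons: Proof of Lemma~\ref{lem:middle}}\label{sec:middle}

The two sweeps cut a middle ribbon into a left-to-right sequence of pieces. These are the ribbons $K_i$ of the left sweep, a central ribbon between the two extreme minimum separators, and the ribbons of the right sweep. Let $\cR$ be the set of marked fans that do not lie in a single piece.

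Adding or removing a marked fan inside one piece does not change the sweeps. So $M_H$ is a sum of at most $C^t$ matrices of the form in Lemma~\ref{lem:norm}. It suffices to show that a pattern satisfying (P1) and (P2) costs at least $\frac12(|I|+|J|)$.

Restrict the pattern to each piece. Add the flag $\fL$ to a class if it meets an earlier piece, and add $\fR$ if it meets a later piece. If a class $Y$ meets $j$ pieces, its restrictions carry $2(j-1)$ more flags in total than $Y$ does. Their sizes add up to $|Y|+\sum_S|Y\cap S|$, where $S$ ranges over the cuts between consecutive pieces. Hence
\begin{equation}\label{eq:split}
\mathrm{cost}(H)=\sum_{\text{pieces }K}\mathrm{cost}(K)-\sum_S|S|.
\end{equation}

An edge with a twin in another piece becomes live, so by (P1) no piece has a dead fan. By (P2), a vertex of $U_i$ has both flags or shares its class with another leaf of a split fan. That leaf lies in $U_i$ or in a later piece. So the pattern on $K_i$ is valid.

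Lemma~\ref{lem:piece} and \eqref{eq:sep} now give $\mathrm{cost}(K_i)\ge\frac12(|S_{i+1}|+|S_i|)$, the average size of the two sides of $K_i$. The same bound holds for the pieces of the right sweep by symmetry, and for the central piece by taking $U=\emptyset$. Substituting in \eqref{eq:split}, the inner cuts cancel and leave $\frac12(|I|+|J|)$. \qed

\appendix
\section{From Cliques to Colorings: Proof of Theorem~\ref{thm:color}}\label{app:color}

In a coloring with $q$ colors, some color is a tracial clique of the complement $\bar G$ of size at least $n/q$. Since $\bar G\sim G(n,1/2)$, the lower bound follows from \eqref{eq:upper}.

For the upper bound, apply Theorem~\ref{thm:main} to $\bar G$. We get projections $x_u$ of trace $p=n^{-1/2}(\log n)^{-C_0}$ that are orthogonal on the edges of $G$. Let $q$ be a prime between $20p^{-1}\ln n$ and $40p^{-1}\ln n$. We color $G$ with $2q$ colors. As in \cite{KM}, we start from independent copies, one for each color. The work lies in coloring exactly the small part that they miss.

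\paragraph{A partial coloring.} In the $q$-fold tensor power, for $c\in\mathbb F_q=\{0,\dots,q-1\}$, put
\[
E_{u,c}=(1-x_u)^{\otimes c}\otimes x_u\otimes1^{\otimes(q-c-1)},\qquad R_u=1-\sum_cE_{u,c}=(1-x_u)^{\otimes q}.
\]
Then $E_{u,c}E_{v,c}=0$ on edges, and $\tau(R_u)\le n^{-20}$. Embed the algebra in a $\mathrm{II}_1$ factor $\cN$, preserving the trace. Let $e=\bigvee_uR_u$, and let $e'$ be the join of $e$ and the ranges of all $E_{u,c}e$. Then $\tau(e)\le n^{-19}$ and $\tau(e')\le2n^{-17}$.

We work in $k\times k$ matrices over $\cN$, where $k\le3n^4$. Each of the $k$ diagonal \emph{sectors} carries a copy of the partial coloring, with its colors permuted where specified below. Write $\tilde E_{u,c}$, $\tilde R_u$ and $\tilde e$ for the resulting diagonal matrices. Projections in a factor are compared by their traces. So for each sector and each projection $g\in\cN$ with $\tau(g)\ge p^2$, there is a partial isometry $f$ with $f^*f=\tilde e$ whose range lies under $g\wedge(1-e')$ in that sector. Call $f$ an \emph{embedding under $g$}.

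\paragraph{Frames.} A \emph{frame} with \emph{overlaps} $\gamma_{uv}\in\mathbb R$ is a family $(\phi_u)$ with $\phi_u^*\phi_u=\tilde e$ for all $u$ and $\phi_u^*\phi_v=\gamma_{uv}\tilde e$ on edges. At $u$ it \emph{occupies} the projection $\phi_u\tilde R_u\phi_u^*$. Two frames $\phi,\phi'$ are \emph{orthogonal} if $\phi_u^*\phi'_v=0$ whenever $u=v$ or $uv$ is an edge.

Suppose that the overlaps of $m$ mutually orthogonal frames $\phi^1,\dots,\phi^m$ sum to zero on every edge. Then the space they occupy can be colored with $m$ colors, by the Fourier construction of \cite{CMNSW}. Indeed, put
\[
T_{u,c}=m^{-1/2}\sum_j\exp(2\pi\mathrm i\,jc/m)\,\phi^j_u\tilde R_u.
\]
The projections $T_{u,c}T_{u,c}^*$ partition the space occupied at $u$, and $T_{u,c}^*T_{v,c}=0$ on edges.

Put $\gamma=-1/(q-1)$. We use three constructions.

(0) The frame $\phi_u=\tilde e$ has overlap $1$ and occupies the uncolored part $\tilde R_u$.

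(A) The normalized vectors $x_u-p$ have inner product $-p/(1-p)\le\gamma$ on edges. Mixing their Gram matrix with the identity gives unit vectors $\theta_u\in\mathbb R^n$ with inner product $\gamma$ on edges. Take new sectors indexed by pairs $(i,\pi)$, where $i\in[n]$ and $\pi$ is an affine permutation of $\mathbb F_q$. Permute the colors in sector $(i,\pi)$ by $\pi$. Let $f_{i,\pi}$ be copies in these sectors of one embedding under $1$, and set
\[
F_u=(q(q-1))^{-1/2}\sum_{i,\pi}\theta_u(i)f_{i,\pi}.
\]
The affine group is $2$-transitive, and the ranges of the embeddings avoid $e$. Therefore
\[
F_u^*\tilde E_{u,c}\tilde E_{v,c'}F_v=
\begin{cases}\delta_{cc'}\,\tilde e/q&\text{if }u=v,\\ (1-\delta_{cc'})\,\gamma\,\tilde e/(q(q-1))&\text{if $uv$ is an edge.}\end{cases}
\]
So $\phi^j_u=\sum_c\exp(2\pi\mathrm i\,jc/q)\tilde E_{u,c}F_u$, for $j\in\mathbb F_q$, are orthogonal frames. The overlap is $\gamma$ for $j=0$ and $\gamma^2$ for $j\ne0$. Together they occupy $\sum_cq\,\tilde E_{u,c}F_u\tilde R_uF_u^*\tilde E_{u,c}$, a sum of subprojections of the old colors.

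(B) Name the vertices by strings of $\lceil\log n\rceil$ bits. For each position $i$ we build one frame. Let $uv$ be an edge whose ends first differ at position $i$, with $u_i=0$. In a new sector, take an embedding $f$ under $x_u\otimes x_v\otimes1$, which lies below both $E_{u,0}$ and $E_{v,1}$. Add $\gamma f$ to $\phi_u$ and $-\gamma f$ to $\phi_v$, and do this for every such edge. Since $n\gamma^2\le1$, we can reach $\phi_u^*\phi_u=\tilde e$ by adding a multiple of an embedding under $E_{u,u_i}$ in a sector private to $u$. At $u$, this frame occupies a subprojection of $\tilde E_{u,u_i}$. Summed over all positions, the overlaps equal $-\gamma^2$ on every edge.

\paragraph{Completing the coloring.} Use construction (0) once, construction (A) $q-1$ times, and construction (B) $(q-1)^2$ times, always in new sectors. This needs at most $3n^4$ sectors. All the frames are mutually orthogonal; for frame (0) this follows from the definition of $e'$. Remove from the old colors the subprojections occupied in (A) and (B). The uncolored part at each vertex is now exactly the space occupied by all the frames.

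Group frame (0) with the $q-1$ frames of overlap $\gamma$. Group each frame of overlap $\gamma^2$ with the frames of one copy of (B). Each group has at most $q$ frames, and its overlaps sum to zero, so it can be colored with $q$ new colors. Different groups are orthogonal and can share these colors. Hence $\chi_{qc}(G)\le2q=O(\sqrt n\,(\log n)^{C_0+1})$. \qed

\end{document}
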